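\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{model}[theorem]{Model}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\A}{\boldsymbol{A}}
\newcommand{\aop}{\boldsymbol{\Psi}}
\newcommand{\avec}{\boldsymbol{\psi}}
\newcommand{\sg}{\boldsymbol{\sigma}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\xs}{\boldsymbol{x}^{\ast}}
\newcommand{\xb}{\bar{\boldsymbol{x}}}
\newcommand{\y}{\boldsymbol{y}}
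\newcommand{\z}{\boldsymbol{z}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\q}{\boldsymbol{q}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\dir}{\boldsymbol{\theta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\sign}{sign}

\title{\bfseries $\ell^1$-Analysis Minimization and Generalized (Co-)Sparsity:\\
An Elementary Proof of Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Genzel, Kutyniok, and M\"arz bounded the number of random measurements needed by
the $\ell^1$-analysis basis pursuit in terms of the Gram matrix of the analysis
operator. Their proof uses Price's theorem for tempered distributions, a
minimization in two parameters, and a theory of local mean widths. We give a
short proof of their exact and their stable recovery guarantee, at full strength,
that needs none of these tools. Correlations between analysis vectors are
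controlled by expanding one square and changing one sign, and both guarantees
follow from the same pointwise inequality. The only results we quote are the
standard escape-through-a-mesh bounds, which the original proof quotes as well.
\end{abstract}

\section{Introduction}\label{sec:intro}

In compressed sensing, a structured signal $\xs\in\R^n$ is to be estimated from
linear measurements $\y=\A\xs+\boldsymbol{e}$, where $\A\in\R^{m\times n}$ has few
rows and the noise satisfies $\|\boldsymbol{e}\|_2\le\eta$. The \emph{cosparse
model} \cite{NDEG13} expresses structure through an operator
$\aop\in\R^{N\times n}$ for which many entries of $\aop\xs$ vanish. Finite
differences and redundant wavelet frames are typical examples. The corresponding
estimator is the \emph{analysis basis pursuit}
\begin{equation}\label{eq:bp}\tag{$\mathrm{BP}_\eta^{\aop}$}
  \min_{\x\in\R^n}\|\aop\x\|_1\quad\text{subject to}\quad\|\A\x-\y\|_2\le\eta .
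\end{equation}
Genzel, Kutyniok, and M\"arz \cite{GKM21} found an explicit quantity
$\M(\aop,\xs)$ such that slightly more than $\M(\aop,\xs)$ Gaussian measurements
suffice for recovery. Their theorem holds for arbitrarily redundant and coherent
operators.

\subsection{What Does It Take to Handle Correlated Analysis Vectors?}

Bounds of this kind are proved by approximating a standard Gaussian vector $\g$ by
a multiple of a subgradient of $\|\aop(\cdot)\|_1$ at $\xs$. For an orthonormal
basis, one clips the coefficients of $\g$ at a threshold, and the error splits into
one-dimensional terms. For a general operator the coefficients are correlated, and
the covariance of two clipped Gaussians has no elementary formula. This is the main
analytic obstacle in \cite{GKM21}. It is overcome there by proving that the
covariance is a convex function of the correlation on $[0,1]$, using a
distributional version of Price's theorem that Voigtlaender \cite{Voi21} developed
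for this purpose.

Our starting point is that a much simpler argument is available. Write the clip
function as $f(s)=s\,c(s)$, where $c$ is even. Then standard Gaussians $X,Y$ with
correlation $\rho$ satisfy
\begin{equation}\label{eq:key}
  \rho\,\E[f(X)^2]-\E[f(X)f(Y)]=\tfrac12\,\E\big[XY\,(c(X)-c(Y))^2\big].
\end{equation}
The square on the right depends only on $|X|$ and $|Y|$. Given these, the mean of
$XY$ has the sign of $\rho$. No further information about the covariance is needed.

\subsection{Main Contributions and Overview}

We reprove both main results of \cite{GKM21}, namely Theorems~2.5 and~2.8 there,
together with the underlying mean width bound, Theorem~6.8. The statements and the
choice of dual vector are due to \cite{GKM21}. Our contribution is the proof, which
is simpler in three respects.
\begin{enumerate}
\item[(i)] \emph{Correlations.} The identity \eqref{eq:key} replaces Price's
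  theorem, the distributional derivatives, and the convexity and continuity
  arguments of \cite[App.~A.2]{GKM21}.
\item[(ii)] \emph{The sampling rate.} A pointwise identity for the clip function
  shows that the equation defining $\M$ cancels one term in a second moment. The
  general bound with free parameters and its minimization
  \cite[Prop.~6.13, App.~A.3]{GKM21} are not needed.
\item[(iii)] \emph{Stability.} We test the dual vector directly against the
  directions of all large errors. This gives both theorems at once. It replaces the
  local mean width, the implicit error bound, and the comparison with the
  statistical dimension in \cite[Sec.~6.1, App.~A.1]{GKM21}.
\end{enumerate}
The results are stated in Section~\ref{sec:results} and put into context in
Sections~\ref{sec:literature} and~\ref{sec:discussion}. Section~\ref{sec:proofs}
contains the complete proof.

\subsection{General Notation}

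We write $[N]:=\{1,\dots,N\}$, $[s]_+:=\max\{s,0\}$, and $\sign(0):=0$. The
Euclidean unit sphere is $S^{n-1}$. Throughout, $\g$ is a standard Gaussian vector
in $\R^n$ and $X$ is a standard Gaussian variable, so that
$\mathbb{P}[|X|\le\tau]=\erf(\tau/\sqrt2)$. The \emph{mean width} of a non-empty
set $K\subset S^{n-1}$ is $w(K):=\E[\sup_{\vv\in K}\ip{\g}{\vv}]$. The sub-Gaussian
norm is denoted by $\|\cdot\|_{\psi_2}$. Its usual definitions agree up to
numerical factors, which play no role here.

\section{Main Results}\label{sec:results}

\subsection{Model Setup and Generalized (Co-)Sparsity}

\begin{model}[Noisy Linear Measurements]\label{model}
Fix $\xs\in\R^n$ and a matrix $\aop\in\R^{N\times n}$ with non-zero rows
$\avec_1,\dots,\avec_N$. The rows of $\A\in\R^{m\times n}$ are independent copies
of a centered isotropic random vector $\boldsymbol{a}$ with
$\|\boldsymbol{a}\|_{\psi_2}\le\kappa$. We observe $\y=\A\xs+\boldsymbol{e}$, where
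$\|\boldsymbol{e}\|_2\le\eta$. We speak of the \emph{Gaussian case} if
$\boldsymbol{a}$ is a standard Gaussian vector.
\end{model}

\begin{definition}[{\cite[Def.~2.3]{GKM21}}]\label{def:sparsity}
For $\x\notin\ker\aop$, let $\sg:=\sign(\aop\x)$ and
$\Lambda:=\{k\in[N]\mid\ip{\avec_k}{\x}=0\}$. The \emph{generalized sparsity} $S$
and the \emph{generalized cosparsities} $L,\bar L$ of $\x$ are
\[
  S:=\|\aop^\T\sg\|_2^2,\qquad
  L:=\sum_{k,l\in\Lambda}\frac{\ip{\avec_k}{\avec_l}^2}{\|\avec_k\|_2\|\avec_l\|_2},
  \qquad \bar L:=\sum_{k\in\Lambda}\|\avec_k\|_2 .
\]
\end{definition}

We have $S>0$ because $\ip{\aop^\T\sg}{\x}=\|\aop\x\|_1>0$, and $L,\bar L>0$ unless
$\Lambda$ is empty.

\subsection{Sampling-Rate Function and Exact Recovery}

For $\tau>0$, let
\begin{equation}\label{eq:h}
  h(\tau):=\sqrt{\tfrac2\pi}\,\frac{e^{-\tau^2/2}}{\tau}
  +\erf\big(\tfrac{\tau}{\sqrt2}\big)-1
  =\E\Big[\frac{|X|}{\tau}-1\Big]_+ .
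\end{equation}
The equality follows from $\int_\tau^\infty se^{-s^2/2}\,ds=e^{-\tau^2/2}$. The last
expression shows that $h$ decreases continuously and strictly from $\infty$ to $0$,
so that $h^{-1}$ is defined on $(0,\infty)$.

\begin{definition}[{\cite[Def.~2.4]{GKM21}}]\label{def:rate}
For $\x\notin\ker\aop$, the \emph{sampling-rate function} is $\M(\aop,\x):=n$ if
$\Lambda=\emptyset$, and otherwise
\[
  \M(\aop,\x):=n-\frac{\bar L^2}{L}\,\erf\Big(\frac{h^{-1}(S/L)}{\sqrt2}\Big).
\]
\end{definition}

\begin{theorem}[Exact Recovery, {\cite[Thm.~2.5]{GKM21}}]\label{thm:exact}
Consider the Gaussian case of Model~\ref{model} with $\eta=0$ and
$\xs\notin\ker\aop$. If $u>0$ and
\[
  m>\big(\sqrt{\M(\aop,\xs)}+u\big)^2+1,
\]
then $\xs$ is the unique minimizer of \eqref{eq:bp} with probability at least
$1-e^{-u^2/2}$.
\end{theorem}

\subsection{Stable and Robust Recovery}

The second guarantee allows for noise and sub-Gaussian measurements. It evaluates
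$\M$ at a surrogate $\xb$, which may have many more vanishing coefficients than
$\xs$.

\begin{theorem}[Stable and Robust Recovery, {\cite[Thm.~2.8]{GKM21}}]\label{thm:stable}
There is a numerical constant $C>0$ with the following property. In
Model~\ref{model}, fix $\xb\notin\ker\aop$ with $\|\aop\xb\|_1\ge\|\aop\xs\|_1$.
Let $R\in(0,\infty]$, $u>0$, and
\[
  m>m_0:=C\kappa^4\Big(\big(1+\tfrac1R\big)\big(\sqrt{\M(\aop,\xb)}+1\big)+u\Big)^2+1 .
\]
Then, with probability at least $1-e^{-u^2/2}$, all minimizers $\hat{\x}$ of
\eqref{eq:bp} obey
\[
  \|\hat{\x}-\xs\|_2\le
  \max\Big\{R\,\|\xs-\xb\|_2,\ \frac{2\eta}{\sqrt{m-1}-\sqrt{m_0-1}}\Big\}.
\]
Here $1/\infty:=0$ and $\infty\cdot0:=0$. In the Gaussian case, $C\kappa^4$ can be
replaced by $1$.
\end{theorem}

The formulation in \cite[Thm.~2.8]{GKM21} is the case
\[
  \xb=\frac{\|\aop\xs\|_1}{\|\aop\boldsymbol{P}_U\xs\|_1}\,\boldsymbol{P}_U\xs,
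\]
where $\boldsymbol{P}_U$ is the orthogonal projection onto a subspace $U$ and
neither $\xs$ nor $\boldsymbol{P}_U\xs$ lies in $\ker\aop$. This vector is
admissible, since $\|\aop\xb\|_1=\|\aop\xs\|_1>0$.

\section{Related Literature}\label{sec:literature}

\subsection{Non-Asymptotic Sampling-Rate Bounds}

Rudelson and Vershynin \cite{RV08} applied Gordon's escape theorem \cite{Gor88} to
sparse recovery. The technique of bounding the resulting mean width by the distance
from $\g$ to a dual vector comes from Stojnic \cite{Sto09} and was developed in
\cite{CRPW12,ALMT14}. Kabanava, Rauhut, and Zhang \cite{KRZ15} used it for
\eqref{eq:bp} with a dual vector made of signs, whose norm they estimate by its
worst case. Their proof is short, but even for an orthonormal basis their bound
does not fall below $(1-2/\pi)n$.

The closest work is \cite{GKM21} itself, and we know of no other proof of its
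theorems. The clipped dual vector \eqref{eq:z} below, including the values of its
two parameters, is the one obtained there. The idea of passing to a surrogate $\xb$
is also taken from that paper. The subsequent work \cite{GMS22} treats
one-dimensional total variation by a construction specific to that operator.

\subsection{Correlation Inequalities for Gaussian Pairs}

The inequality that we draw from \eqref{eq:key}, Lemma~\ref{lem:corr}, is not new.
It is a special case of Gebelein's maximal correlation inequality \cite{Geb41},
which is usually derived from Mehler's formula and the completeness of the Hermite
polynomials. For clipped variables, it is proved in \cite{GKM21,Voi21} by
differentiating twice with respect to the correlation. Our proof needs neither
expansions nor derivatives, because it exploits that the clip function is odd.
Dividing $f(s)$ by $s$, an eigenfunction of the conditional expectation that is
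positive on the half-line, is the classical device behind the Schur test and ground
state representations; see, e.g., \cite{FS08}.

\section{Discussion and Outlook}\label{sec:discussion}

The proof below explains the three parameters of Definition~\ref{def:sparsity}. Up
to scalar factors, $\bar L$ is the correlation of the dual vector with $\g$, $S$ is
the squared norm of its mean, and $L$ bounds its variance. The variance bound is the
only inequality in our computation of the distance from $\g$ to the dual vector, and
\eqref{eq:key} gives its loss exactly (Remark~\ref{rmk:loss}).

The minimization in \cite[App.~A.3]{GKM21} additionally shows that the two
parameters are optimal for the bound at hand. The recovery theorems do not assert
this, and we do not reprove it. We also leave open the question, raised in
\cite{GKM21}, for which redundant operators $\M$ is close to the true sample
complexity.

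\section{Proofs of Main Results}\label{sec:proofs}

We first recall the random matrix bounds. We then deduce both theorems from the
existence of a dual vector close to $\g$, and finally construct this vector.

\subsection{Escape Through a Mesh}

\begin{theorem}[\cite{Gor88,LMPV17}]\label{thm:escape}
Let $\A$ be as in Model~\ref{model}, let $K\subset S^{n-1}$ be non-empty, and let
$u>0$. Each of the following bounds holds with probability at least $1-e^{-u^2/2}$.
\begin{enumerate}
\item[(a)] In the Gaussian case,
  $\inf_{\vv\in K}\|\A\vv\|_2\ge\sqrt{m-1}-w(K)-u$.
\item[(b)] In general,
  $\inf_{\vv\in K}\|\A\vv\|_2\ge\sqrt{m}-C_0\kappa^2\,(w(K)+1+u)$,
  where $C_0>0$ is a numerical constant.
\end{enumerate}
\end{theorem}

Part (a) is Gordon's theorem in the form of \cite[Prop.~3.3]{Tro15}. Part (b) is
\cite[Cor.~1.5]{LMPV17} with deviation parameter $1+u$. These bounds concern
arbitrary sets, and they are quoted in \cite[Thm.~A.1]{GKM21} in the same way.

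\subsection{Proofs of Theorem~\ref{thm:exact} and Theorem~\ref{thm:stable}}

The operator $\aop$ enters through the following statement, which is proved in
Subsection~\ref{subsec:dual}.

\begin{proposition}\label{prop:dual}
For every $\xb\notin\ker\aop$, there is a random vector $\z=\z(\g)$ in $\R^n$ such
that $\E[\|\g-\z\|_2^2]\le\M(\aop,\xb)$ and
\begin{equation}\label{eq:polar}
  \ip{\z}{\x}\le\ip{\z}{\xb}
  \quad\text{for all $\x\in\R^n$ with $\|\aop\x\|_1\le\|\aop\xb\|_1$.}
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorems~\ref{thm:exact} and~\ref{thm:stable}]
For Theorem~\ref{thm:exact}, put $\xb:=\xs$ and $R:=\infty$. In both cases, write
$\xb-\xs=d\,\dir$ with $d\ge0$ and $\dir\in S^{n-1}$, and consider the deterministic
set
\[
  K:=\Big\{\frac{\x-\xs}{\|\x-\xs\|_2}\ \Big|\
  \|\aop\x\|_1\le\|\aop\xs\|_1,\ \|\x-\xs\|_2>Rd\Big\}.
\]
Call $\x$ a \emph{competitor} if it is feasible for \eqref{eq:bp} and
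$\|\aop\x\|_1\le\|\aop\xs\|_1$. Since $\xs$ is feasible, every minimizer is a
competitor, and every competitor satisfies $\|\A(\x-\xs)\|_2\le2\eta$. If $K$ is
empty, there is nothing to prove. Otherwise,
$\inf_{\vv\in K}\|\A\vv\|_2\ge\gamma>0$ implies
\begin{equation}\label{eq:error}
  \|\x-\xs\|_2\le\max\{Rd,\,2\eta/\gamma\}\quad\text{for every competitor $\x$.}
\end{equation}

To bound $w(K)$, let $\vv=(\x-\xs)/r\in K$, where $\x$ is as in the definition of
$K$ and $r=\|\x-\xs\|_2>Rd$. By \eqref{eq:polar}, we have
$\ip{\z}{\vv}\le\frac dr\ip{\z}{\dir}\le\frac1R|\ip{\z}{\dir}|$. Hence
\[
  \ip{\g}{\vv}=\ip{\g-\z}{\vv}+\ip{\z}{\vv}
  \le\|\g-\z\|_2+\tfrac1R\big(\|\g-\z\|_2+|\ip{\g}{\dir}|\big).
\]
The right-hand side does not depend on $\vv$. Since
$\E\|\g-\z\|_2\le\sqrt{\M(\aop,\xb)}$ and $\E|\ip{\g}{\dir}|\le1$, we obtain
\begin{equation}\label{eq:width}
  w(K)+1\le\big(1+\tfrac1R\big)\big(\sqrt{\M(\aop,\xb)}+1\big).
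\end{equation}

For Theorem~\ref{thm:stable}, set $C:=C_0^2$. By \eqref{eq:width} and
Theorem~\ref{thm:escape}, the bound \eqref{eq:error} holds with the required
probability for $\gamma=\sqrt{m-1}-\sqrt{m_0-1}$. Here we use part (a) in the
Gaussian case and part (b) otherwise.

For Theorem~\ref{thm:exact}, \eqref{eq:width} reads $w(K)\le\sqrt{\M(\aop,\xs)}$,
so part (a) allows us to take $\gamma=\sqrt{m-1}-\sqrt{\M(\aop,\xs)}-u>0$. As
$Rd=\eta=0$, \eqref{eq:error} says that $\xs$ is the only competitor. It is
therefore the unique minimizer.
\end{proof}

For $\xb=\xs$ and $R=\infty$, the set $K$ consists of the unit vectors in the
descent cone of $\|\aop(\cdot)\|_1$ at $\xs$. Thus \eqref{eq:width} also contains
the conic mean width bound \cite[Thm.~6.8]{GKM21}.

\subsection{Proof of Proposition~\ref{prop:dual} (Constructing the Dual Vector)}
\label{subsec:dual}

Let $\sg,\Lambda,S,L,\bar L$ be the quantities of Definition~\ref{def:sparsity} for
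$\xb$. If $\Lambda=\emptyset$, then $\z:=\boldsymbol{0}$ has the required
properties. We assume from now on that $\Lambda\neq\emptyset$ and set
\[
  \tau:=h^{-1}(S/L),\qquad p:=\erf(\tau/\sqrt2),\qquad \lambda:=\bar L/L,\qquad
  f(s):=\sign(s)\min\{|s|,\tau\}.
\]

\subsubsection*{Step 1: The dual vector.}

The variables $X_k:=\ip{\avec_k}{\g}/\|\avec_k\|_2$ are jointly Gaussian, and each
is standard. Let $q_k:=f(X_k)$ for $k\in\Lambda$ and $q_k:=\tau\sigma_k$ for
$k\notin\Lambda$, and define
\begin{equation}\label{eq:z}
  \z:=\lambda\aop^\T\q
  =\lambda\Big(\tau\aop^\T\sg+\sum_{k\in\Lambda}f(X_k)\,\avec_k\Big).
\end{equation}
Since $\|\q\|_\infty\le\tau$, every $\x$ with $\|\aop\x\|_1\le\|\aop\xb\|_1$
satisfies
\[
  \ip{\q}{\aop\x}\le\tau\|\aop\x\|_1\le\tau\|\aop\xb\|_1=\ip{\q}{\aop\xb}.
\]
This proves \eqref{eq:polar}.

\subsubsection*{Step 2: Moments of clipped Gaussians.}

The function $f$ is odd, so $\E[f(X)]=0$. Integration by parts gives
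$\E[Xf(X)]=\E[f'(X)]=\mathbb{P}[|X|\le\tau]$. Moreover,
$f(s)^2=sf(s)-\tau\,[|s|-\tau]_+$ for every $s\in\R$. In view of \eqref{eq:h} and
the choice of $\tau$, it follows that
\begin{equation}\label{eq:moments}
  \E[Xf(X)]=p,\qquad \E[f(X)^2]=p-\tau^2h(\tau)=p-\tau^2S/L .
\end{equation}
Mixed moments are controlled as follows.

\begin{lemma}\label{lem:corr}
If $X,Y$ are jointly Gaussian standard variables with correlation $\rho$, then
\[
  \rho\,\E[f(X)f(Y)]\le\rho^2\,\E[f(X)^2].
\]
\end{lemma}

\begin{proof}
If $|\rho|=1$, then $Y=\rho X$, and equality holds because $f$ is odd. Let
$|\rho|<1$. Write $f(s)=s\,c(s)$ with the bounded even function
$c(s):=\tau/\max\{|s|,\tau\}$, and put $D(s,t):=(c(s)-c(t))^2$. Expanding the square
and using $\E[Y\mid X]=\rho X$ and $\E[X\mid Y]=\rho Y$, we get
\[
  \E[XY\,D(X,Y)]=2\rho\,\E[f(X)^2]-2\,\E[f(X)f(Y)],
\]
which is \eqref{eq:key}. The density of $(X,Y)$ is $\varphi(s,t)\,e^{\beta st}$,
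where $\beta:=\rho/(1-\rho^2)$ and $\varphi>0$ depends only on $s^2+t^2$. Both $D$
and $\varphi$ are even in $t$. Averaging the integrand over $t\mapsto-t$ therefore
gives
\[
  \rho\,\E[XY\,D(X,Y)]
  =\iint_{\R^2}\rho st\,\sinh(\beta st)\,D(s,t)\,\varphi(s,t)\,ds\,dt\ \ge\ 0,
\]
because $\beta$ and $\rho$ have the same sign. The two displays prove the claim.
\end{proof}

\subsubsection*{Step 3: The distance to $\g$.}

Let $\rho_{kl}$ be the correlation of $X_k$ and $X_l$, so that
$\ip{\avec_k}{\avec_l}=\|\avec_k\|_2\|\avec_l\|_2\,\rho_{kl}$ and
$L=\sum_{k,l\in\Lambda}\|\avec_k\|_2\|\avec_l\|_2\,\rho_{kl}^2$. Since $\g$ and all
$f(X_k)$ are centered, \eqref{eq:z}, \eqref{eq:moments}, and Lemma~\ref{lem:corr}
yield
\begin{align*}
  \E[\ip{\g}{\z}]
  &=\lambda\sum_{k\in\Lambda}\|\avec_k\|_2\,\E[X_kf(X_k)]=\lambda\bar Lp,\\
  \E[\|\z\|_2^2]
  &=\lambda^2\Big(\tau^2S+\sum_{k,l\in\Lambda}\|\avec_k\|_2\|\avec_l\|_2\,
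     \rho_{kl}\,\E[f(X_k)f(X_l)]\Big)\\
  &\le\lambda^2\big(\tau^2S+L\,\E[f(X)^2]\big)=\lambda^2Lp .
\end{align*}
Consequently,
\[
  \E[\|\g-\z\|_2^2]\le n-2\lambda\bar Lp+\lambda^2Lp
  =n-\frac{\bar L^2}{L}\,p=\M(\aop,\xb).
\]
This completes the proof of Proposition~\ref{prop:dual}.\hfill$\square$

\begin{remark}\label{rmk:loss}
Using \eqref{eq:key} instead of Lemma~\ref{lem:corr} in Step~3 gives the exact value
\[
  \E[\|\g-\z\|_2^2]=\M(\aop,\xb)-\frac{\lambda^2}{2}\sum_{k,l\in\Lambda}
  \ip{\avec_k}{\avec_l}\,\E\big[X_kX_l\,(c(X_k)-c(X_l))^2\big].
\]
Every term of the sum is non-negative, and it vanishes if $\avec_k$ and $\avec_l$ are
orthogonal or parallel.
\end{remark}

\end{document}
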